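# Invariance of domain fails for Hölder continuous gradients in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether an injective, proper and continuous gradient mapping on a Hilbert space must be open. This holds in finite dimensions and for linear gradient mappings, but we show that it fails in general. Take a nondegenerate quadratic form whose positive and negative indices are both infinite, and a concave modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. We construct arbitrarily $C^{1,\omega}$-small perturbations of the form whose gradients are homeomorphisms onto closed nowhere dense sets. For $\omega(t)=t^\alpha$, $0<\alpha<1$, the inverse is Hölder continuous on bounded sets, with a smaller exponent. Neither the condition on the indices nor the condition on $\omega$ can be dropped.

**Keywords:** variational analysis, gradient mappings, invariance of domain, sensitivity of stationary points, second-order subdifferentials, strongly indefinite functionals.

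## 1. Introduction

Sensitivity analysis of stationary points concerns the inclusion $v\in\partial\varphi(u)$ as the tilt parameter $v$ varies. One wants solutions to exist, to be unique, and to depend continuously on $v$. In finite dimensions, local existence can often be deduced from the other two properties by Brouwer's theorem on invariance of domain. This step underlies the inverse function theorem of Kummer (1991) and its extension to subgradient mappings by Benko and Rockafellar (2024).

In Hilbert space Brouwer's theorem is false, as the shift in $\ell_2$ shows. Its classical substitutes require compactness or monotonicity; see Minty (1962) and Deimling (1985). For gradient mappings there are also existence theorems that require coercivity or a saddle geometry with one finite-dimensional side; see Chiappinelli and Edmunds (2020) and Rabinowitz (1986).

Second-order analysis suggests that gradients might need no such conditions. Solvability under perturbations is governed by the second-order subdifferentials, which were extended to infinite dimensions by Mordukhovich (2002). For a $C^2$ function they reduce to the *adjoint* of the Hessian (Proposition 2.2 of that paper). Uniqueness is governed by the Hessian itself, and the two operators coincide. Accordingly, an injective self-adjoint operator with closed range is surjective, so no shift can be a gradient. This leads to the following question.

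*If the gradient of a $C^1$ function on a Hilbert space is a homeomorphism onto a closed set, must that set be the whole space?*

Mordukhovich (2002) treats $C^{1,1}$ functions differently from other $C^1$ functions, both in the scalarization formula (Proposition 2.3) and in the sum rule (Theorem 3.1(ii)). The answer to our question changes at exactly this level of smoothness. For Lipschitzian gradients it is positive, by a short variational argument that we include to show sharpness. Our main result is that it is negative for *every* weaker modulus of continuity.

In particular, for each $\alpha\in(0,1)$ there is a function $p$ on $\ell_2\oplus\ell_2$, of arbitrarily small $C^{1,\alpha}$ norm, such that
$$\varphi(x,y)=\langle x,y\rangle+p(x,y)$$
has the following properties.

- Every tilt of $\varphi$ satisfies the Palais–Smale condition and has at most one critical point.
- This point depends Hölder continuously on the tilt, on bounded sets of tilts for which it exists.
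- For an open dense set of tilts there is no critical point.

We prove more: there is a family of such functions, parameterized by $\ell_2$, whose gradients have pairwise disjoint ranges. We know of no earlier example of a gradient mapping on a Hilbert space that is a homeomorphism onto a closed proper subset.

The closest earlier negative results concern general mappings; see Kakutani (1943) and Benyamini and Sternfeld (1983). The flexibility of gradient flows at critical points of infinite index was studied by Abbondandolo and Majer (2004). Three of our devices have antecedents. Truncating a function where its accumulated mass reaches a given level is used in examples of metric fixed point theory (Goebel and Kirk, 1990). Adding a quadratic form in new variables is standard for generating functions (Viterbo, 1992). Correcting at successively finer scales goes back to Nash (1954).

Section 2 gives the definitions, the Lipschitzian case, and two facts about $L^2$ spaces. In Section 3 we remove the critical point of one quadratic saddle. Section 4 uses this to record a parameter in the value of a gradient, and then proves the main results.

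All spaces are real Hilbert spaces, derivatives are in the sense of Fréchet, and $\oplus$ and $\otimes$ denote Hilbert sums and tensor products. For separable $E$ we write $L^2(E):=L^2([0,1];E)$. For $z\in L^2(E)$ and $t\in[0,1]$ we put
$$m_z(t):=\int_0^t\|z(\tau)\|^2\,d\tau,\qquad \|z\|_t:=m_z(t)^{1/2}.$$

## 2. Basic definitions and auxiliary properties

**DEFINITION 2.1** *(i) A continuous mapping $F$ is **proper** if every sequence $(z_k)$ for which $F(z_k)$ converges has a convergent subsequence.*

*(ii) A **modulus** is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, normalized by $\omega(1)=1$. It is **Lipschitzian** if $\omega(t)/t$ is bounded.*

*(iii) A bounded, invertible, self-adjoint operator is **strongly indefinite** if its positive and negative spectral subspaces are both infinite-dimensional.*

A continuous mapping is injective and proper if and only if it is a homeomorphism onto a closed set. Since $\omega(t)/t$ is nonincreasing, a non-Lipschitzian modulus satisfies $t/\omega(t)\to0$ as $t\downarrow0$.

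For a $C^1$ function $g$, let $[g]_0:=\sup|g|+\sup\|\nabla g\|$, let $[g]_1$ be the Lipschitz constant of $\nabla g$, and let
$$\|g\|_\omega:=[g]_0+\sup_{z\ne z'}\frac{\|\nabla g(z)-\nabla g(z')\|}{\omega(\|z-z'\|)}.$$
Considering separately the cases $\|z-z'\|\ge\tau$ and $\|z-z'\|\le\tau$ gives
$$\|g\|_\omega\le[g]_0+\frac{\max\{2[g]_0,\ \tau[g]_1\}}{\omega(\tau)}\quad\text{for all }\tau>0.\tag{2.1}$$
A mapping is of class $C^{1,1}_b$ if it is bounded and has a bounded, globally Lipschitzian derivative.

We first treat Lipschitzian gradients. The function $D$ below is a merit function of the regularized gap type; compare Peng (1997). The use of its infimum follows Šmulyan's differentiability argument.

**PROPOSITION 2.2** *Let $\varphi:H\to\mathbb R$ have a globally Lipschitzian gradient $F$. If $F$ is injective and proper, then $F(H)=H$.*

*Proof.* Let $L>0$ be a Lipschitz constant of $F$, and put
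$$D(x,v):=\max_{a\in H}\big\{\varphi(x)-\varphi(x+a)+\langle v,a\rangle-L\|a\|^2\big\}\ge0.$$
The expression in braces is strongly concave in $a$. Its maximizer $a(x,v)$ is the fixed point of the contraction $a\mapsto(v-F(x+a))/(2L)$. It is therefore Lipschitzian, with constant $1/L$ in $v$. Hence $D$ is $C^1$, with
$$\nabla_xD=F(x)-F(x+a(x,v)),\qquad\nabla_vD=a(x,v).$$

Put $V(v):=\inf_xD(x,v)$. The function $V-\|\cdot\|^2/(2L)$ is concave, finite, and bounded below on bounded sets. It is thus continuous, and differentiable on a dense set (Phelps, 1993).

Let $v$ belong to this set and let $a:=\nabla V(v)$. The variational principle of Ekeland (1974) gives points $x_k$ with $D(x_k,v)\to V(v)$ and $\nabla_xD(x_k,v)\to0$. With $a_k:=a(x_k,v)$ we have
$$V(v+h)\le D(x_k,v)+\langle a_k,h\rangle+\|h\|^2/(2L).$$
Taking $h$ of length $\tau$ in the direction of $a-a_k$ yields $\limsup_k\|a-a_k\|\le o(\tau)/\tau$. Thus $a_k\to a$.

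It follows that both $F(x_k+a_k)$ and $F(x_k)$ tend to $v-2La$. By properness, $F(x)=F(x+a)=v-2La$ for some $x$. Injectivity gives $a=0$, so $v\in F(H)$. The range is therefore dense, and it is closed by properness. ■

Fix a nonincreasing $C^\infty$ function $\beta:\mathbb R\to[0,1]$ with
$$\beta=1\text{ on }(-\infty,1],\qquad\beta>0\text{ on }(1,2),\qquad\beta=0\text{ on }[2,\infty).$$

**PROPOSITION 2.3** *Let $E$ be separable.*

*(i) If $G:E\to\mathbb R$ has an $L$-Lipschitzian gradient, then so does the functional $I_G(z):=\int_0^1G(z(t))\,dt$ on $L^2(E)$, and $\nabla I_G(z)=\nabla G\circ z$.*

*(ii) The mapping $\Psi:L^2(E)\to L^2(E)$ given by*
$$\Psi(z)(t):=\beta(m_z(t))\,z(t)$$
*is of class $C^{1,1}_b$, with bounds independent of $E$.*

*Proof.* For (i), integrate the inequality $|G(a+h)-G(a)-\langle\nabla G(a),h\rangle|\le L\|h\|^2/2$.

For (ii), note that $z\mapsto m_z$ is a continuous quadratic mapping into $C[0,1]$, so $\Psi$ is $C^2$. Write $n_h(t):=2\int_0^t\langle z,h\rangle\,d\tau$, and evaluate $\beta,\beta',\beta''$ at $m_z(t)$. Then
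$$D\Psi(z)h=\beta h+\beta'n_hz,\qquad D^2\Psi(z)(h,h)=2\beta'n_hh+(\beta''n_h^2+2\beta'm_h)z.$$
These functions, as well as $\Psi(z)$, vanish outside the interval $[0,T]=\{t\mid m_z(t)\le2\}$. We have $\|z\|_T\le\sqrt2$, and on that interval $|n_h|\le2\sqrt2\,\|h\|$ and $m_h\le\|h\|^2$. Hence $\Psi$, $D\Psi$ and $D^2\Psi$ are bounded by constants that depend only on $\beta$. ■

## 3. Removing a saddle point

Let $W:=L^2(\mathbb R^2)$ and $J(w_1,w_2):=(w_2,w_1)$. Then $J=J^*=J^{-1}$ and $\frac12\langle Jw,w\rangle=\int_0^1w_1w_2\,dt$.

**THEOREM 3.1** *There is a function $k:W\to\mathbb R$ of class $C^{1,1}_b$, with bounded support, such that*
$$\|Jw+\nabla k(w)\|\ge1\quad\text{for all }w\in W.\tag{3.1}$$

*Proof.* **Step 1: an explicit functional.** For $a\in\mathbb R^2$ put $G(a):=\frac12|a|a_1-a_1a_2$. This function is positively homogeneous of degree two and smooth off the origin, so its gradient is Lipschitzian. Also $|G(a)|\le|a|^2$. Let $b:=\beta^2$. By Proposition 2.3,
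$$k_0(w):=I_G(\Psi(w))=\int_0^1b(m_w(t))\,G(w(t))\,dt$$
is of class $C^{1,1}_b$. Put
$$f(w):=\tfrac12\langle Jw,w\rangle+k_0(w)=\int_0^1\Phi_{b(m_w(t))}(w(t))\,dt,$$
where, for $0\le\tau\le1$,
$$\Phi_\tau(\rho\cos\theta,\rho\sin\theta):=\tfrac12\rho^2g_\tau(\theta),\qquad g_\tau(\theta):=(1-\tau)\sin2\theta+\tau\cos\theta.$$
Differentiation and Fubini's theorem give
$$\nabla f(w)(t)=\nabla\Phi_{b(m_w(t))}(w(t))-\lambda(t)w(t),\qquad\lambda(t):=-2\int_t^1b'(m_w)\,G(w)\,dt'.\tag{3.2}$$

Let $M:=\|w\|^2$ and $L:=2\sup|b'|$. Since $|\lambda(t)-\lambda(t')|\le L|m_w(t)-m_w(t')|$, we can write $\lambda=\ell\circ m_w$. Here $\ell$ is $L$-Lipschitzian on $[0,\infty)$ and vanishes on $[\min\{M,2\},\infty)$. Define
$$\Delta(\tau,l):=\min_\theta\big\{(g_\tau(\theta)-l)^2+\tfrac14g_\tau'(\theta)^2\big\}.$$
This function is continuous, and it vanishes exactly when $l$ is a critical value of $g_\tau$. Splitting (3.2) into radial and tangential components and substituting $\mu=m_w(t)$, we get
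$$\|\nabla f(w)\|^2\ge\int_0^M\Delta(b(\mu),\ell(\mu))\,d\mu.\tag{3.3}$$

**Step 2: the critical values of $g_\tau$.** The function $\nu(\tau):=\max|g_\tau|$ is continuous and positive on $[0,1]$. Let $0<\tau\le1$ and write $\sigma:=\sin\theta$. The critical points of $g_\tau$ are given by
$$2(1-\tau)(1-2\sigma^2)=\tau\sigma.$$
This equation has exactly one root in $[0,1]$. A negative root requires $\tau<1$ and $\sigma<-1/\sqrt2$. Moreover,
$$|g_\tau(\theta)|=\sqrt{1-\sigma^2}\,\big|\tau+2(1-\tau)\sigma\big|.$$
At a negative root, therefore, either $g_\tau(\theta)=0$ or $|g_\tau(\theta)|<|g_\tau(-\theta)|$. In both cases $|g_\tau(\theta)|<\nu(\tau)$. Since $|g_\tau|$ attains its maximum at a critical point, every critical point is of exactly one of two types:

(a) $\sin\theta\ge0$ and $|g_\tau(\theta)|=\nu(\tau)$;

(b) $\sin\theta\le-1/\sqrt2$ and $|g_\tau(\theta)|<\nu(\tau)$.

For $\tau=1$ only type (a) occurs.

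**Step 3: a lower bound away from the origin.** We claim that
$$\inf\big\{\|\nabla f(w)\|\ \big|\ \|w\|\ge\tfrac12\big\}>0.\tag{3.4}$$
Otherwise take $w_j$ with $\|w_j\|\ge\frac12$ and $\nabla f(w_j)\to0$, and let $M_j,\ell_j$ be as in Step 1. By the Arzelà–Ascoli theorem we may assume that $\ell_j\to\ell$ uniformly on $[0,2]$ and that $\min\{M_j,2\}\to\bar M\in[\frac14,2]$. Then $\ell(\bar M)=0$. By (3.3), $\ell(\mu)$ is a critical value of $g_{b(\mu)}$ for every $\mu\in[0,\bar M]$.

We have $b>0$ on $[0,\bar M)$. This interval is thus the union of two sets, according to whether $\ell(\mu)$ is attained at a critical point of type (a) or of type (b). The sets are disjoint by Step 2. They are relatively closed by compactness of the two arcs of angles. The first contains $0$, so by connectedness it is the whole interval. Letting $\mu\uparrow\bar M$ gives $|\ell(\bar M)|=\nu(b(\bar M))>0$, a contradiction.

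**Step 4: the origin and the support.** Let $e\in W$ be the constant function $(1,0)$. If $\|w\|\le\frac12$, then (3.2) reads $\nabla f(w)=\nabla\Phi_1\circ w$. Since $\Phi_1(a)=\frac12|a|a_1$ is nondecreasing in $a_1$, we have $\langle\nabla f(w),e\rangle\ge0$ on this ball. Put
$$k_1(w):=k_0(w)+\eta\,\beta(4\|w\|^2)\langle e,w\rangle,\qquad\eta>0.$$
Then $\|Jw+\nabla k_1(w)\|\ge\eta$ for $\|w\|\le\frac12$. If $\eta$ is small, (3.4) shows that $\|Jw+\nabla k_1(w)\|$ is bounded away from zero on all of $W$.

Next let $k_2(w):=\beta(\|w\|^2/r^2)k_1(w)$. Its gradient is bounded by a constant $C$ independent of $r\ge1$. Take $r\ge C+1$. Then $\|Jw+\nabla k_2(w)\|\ge1$ for $\|w\|\ge r$, while $\nabla k_2=\nabla k_1$ for $\|w\|\le r$. Hence $\kappa:=\inf_w\|Jw+\nabla k_2(w)\|>0$, and $k(w):=\kappa^{-2}k_2(\kappa w)$ satisfies (3.1). ■

We now apply Theorem 3.1 pointwise in a second $L^2$ space, on an interval determined by another variable. The operator $J$ acts pointwise on $L^2(W)$.

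**COROLLARY 3.2** *For each separable $E$ there is a function $\Theta:L^2(E)\oplus L^2(W)\to\mathbb R$ of class $C^{1,1}_b$, with bounds independent of $E$, that has the following property. For every $\zeta\in L^2(E)$ there is $T\in(0,1]$ such that*
$$\|\zeta\|_T\le1\qquad\text{and}\qquad\|w+J\nabla_w\Theta(\zeta,w)\|_T\ge1\ \text{ for all }w\in L^2(W).\tag{3.5}$$

*Proof.* For $a\in\mathbb R\oplus E$ and $w\in W$ put
$$K(a,w):=\|a\|^2k(w/\|a\|)\ \text{ if }a\ne0,\qquad K(0,w):=0.$$
For $a\ne0$ and $u:=w/\|a\|$ we have
$$\nabla_wK=\|a\|\nabla k(u),\qquad\nabla_aK=\big(2k(u)-\langle\nabla k(u),u\rangle\big)a.$$
The functions of $u$ appearing here are bounded, Lipschitzian and boundedly supported. Thus
$$|K|\le C\|a\|^2,\qquad\|\nabla K\|\le C\|a\|,\tag{3.6}$$
and $K$ is $C^1$, with zero gradient where $a=0$.

The local Lipschitz constant of $(a,w)\mapsto u$ is at most $(1+\|u\|)/\|a\|$. Hence the local Lipschitz constant of $\nabla K$ is uniformly bounded on $\{a\ne0\}$. A segment either lies in $\{a=0\}$ or meets this set at most once, so $\nabla K$ is globally Lipschitzian. By (3.1),
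$$\|w+J\nabla_wK(a,w)\|\ge\|a\|.\tag{3.7}$$

Let $\hat\zeta(t):=(1,\zeta(t))\in\mathbb R\oplus E$ and define
$$\Theta(\zeta,w):=\int_0^1K\big(\Psi(\hat\zeta)(t),w(t)\big)\,dt.$$
Proposition 2.3 and (3.6) give the asserted regularity and bounds. Since $m_{\hat\zeta}(1)\ge1$, there is $T\in(0,1]$ with $m_{\hat\zeta}(T)=1$. Then $\|\zeta\|_T\le1$, and $\Psi(\hat\zeta)=\hat\zeta$ on $[0,T]$. Integrating the square of (3.7) over $[0,T]$ gives (3.5). ■

## 4. Gradient embeddings with nowhere dense range

The next proposition is the main step. It perturbs the form $\langle x,y\rangle$ so that the *value* of the partial gradient in $y$ determines a parameter $s$ to a prescribed accuracy, without knowledge of $x$ or $y$.

**PROPOSITION 4.1** *Let $S$ be separable, let $\omega$ be a non-Lipschitzian modulus, and let $r\ge1$ and $0<\eta\le1$. There are a separable infinite-dimensional space $X$, a number $c\in(0,\frac12]$, and a $C^1$ function $h$ on $S\oplus X\oplus X$ with $\|h\|_\omega\le\eta$, such that the following holds. For points $z=(s,x,y)$ and $z'=(s',x',y')$ of norm at most $r$, the vectors*
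$$v:=x+\nabla_yh(z),\qquad v':=x'+\nabla_yh(z')$$
*satisfy*
$$\|v\|\ge c,\qquad\|s-s'\|\le\eta+\frac{1+\max\{\|s\|,\|s'\|\}}{c}\,\|v-v'\|.\tag{4.1}$$
*If $\omega(t)=t^\alpha$ with $0<\alpha<1$, one can take $c=\big(\eta/(6Cr^4)\big)^{4/(1-\alpha)}$, where $C\ge1$ is an absolute constant.*

*Proof.* Let $E:=S\otimes W$ and $X:=L^2(W)\oplus L^2(E)$, and write elements of $X$ as $x=(x^0,x^1)$. For $s\in S$ and $w\in L^2(W)$ let $(s\otimes w)(t):=s\otimes w(t)$, so that $\|s\otimes w\|_T=\|s\|\,\|w\|_T$. Define linear operators
$$B_s:L^2(W)\to X,\quad B_sw:=(w,s\otimes w);\qquad\Gamma_s:X\to L^2(E),\quad\Gamma_sx:=x^1-s\otimes x^0.$$
Then $\Gamma_sB_s=0$ and $\|\Gamma_s\|\le1+\|s\|$.

Let $\delta,c\in(0,1]$ be numbers to be chosen below. With $\Theta$ from Corollary 3.2, put
$$\zeta:=\frac{\Gamma_sx}{\delta c},\qquad w:=\frac{x^0+\delta JB_s^*y}{c},$$
$$f_1(z):=\frac\delta2\langle JB_s^*y,B_s^*y\rangle,\qquad f_2(z):=\frac{c^2}{\delta}\,\Theta(\zeta,w).$$
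Finally, let $h:=\chi\,(f_1+f_2)$, where $\chi(z):=\beta(\|z\|^2/r^2)$.

We first estimate $h$. The cutoff $\chi$ vanishes for $\|z\|\ge\sqrt2\,r$, and its first two derivatives are bounded uniformly in $r\ge1$. The function $f_1/\delta$ is a polynomial of degree at most four. Further, $(\zeta,w)=\Lambda(z)/(\delta c)$, where
$$\Lambda(z):=(\Gamma_sx,\ \delta x^0+\delta^2JB_s^*y)$$
is a polynomial mapping of degree at most two. The coefficients of both polynomials are bounded by absolute constants.

On the ball of radius $2r$, the chain rule therefore bounds $|f_2|$, $\|\nabla f_2\|$ and the Lipschitz constant of $\nabla f_2$ by absolute multiples of $c^2\delta^{-1}$, $rc\delta^{-2}$ and $r^2\delta^{-3}$, respectively. Thus, for an absolute constant $C\ge1$,
$$[\chi f_1]_0,\ [\chi f_1]_1\le Cr^4\delta,\qquad[\chi f_2]_0\le Cr^4c\,\delta^{-2},\qquad[\chi f_2]_1\le Cr^4\delta^{-3}.$$
The last bound does not depend on $c$. Applying (2.1) to $\chi f_1$ with $\tau=1$ and to $\chi f_2$ with $\tau=c$, we obtain
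$$\|h\|_\omega\le3Cr^4\Big(\delta+\delta^{-3}\frac{c}{\omega(c)}\Big).$$

Take $\delta:=\eta/(6Cr^4)$. Since $\omega$ is not Lipschitzian, we can then choose $c$ with $c/\omega(c)\le\delta^4$. For $\omega(t)=t^\alpha$ we take $c:=\delta^{4/(1-\alpha)}$. These choices give $\|h\|_\omega\le\eta$, $c\le\frac12$ and $2\delta\le\eta$.

Now let $\|z\|\le r$. Then $\chi(z)=1$ and $\nabla\chi(z)=0$. Since $\zeta$ does not depend on $y$,
$$v=x+B_s\big(\delta JB_s^*y+cJ\nabla_w\Theta(\zeta,w)\big).$$
Consequently
$$\Gamma_sv=\Gamma_sx=\delta c\,\zeta,\qquad v^0=c\big(w+J\nabla_w\Theta(\zeta,w)\big).$$
By (3.5) there is $T$ with
$$\|\Gamma_sv\|_T\le\delta c,\qquad\|v^0\|_T\ge c.\tag{4.2}$$
In particular $\|v\|\ge c$.

Let $T'$ correspond to $z'$ in the same way. By symmetry we may assume $T\le T'$, so that $\|\Gamma_{s'}v'\|_T\le\delta c$. In the identity
$$(s-s')\otimes v^0=\Gamma_{s'}v'-\Gamma_sv+\Gamma_{s'}(v-v')$$
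take the seminorm $\|\cdot\|_T$ and use (4.2). This gives
$$c\|s-s'\|\le2\delta c+(1+\|s'\|)\|v-v'\|,$$
which proves (4.1). ■

We now iterate the proposition. At each step the parameter consists of all the variables introduced before.

**THEOREM 4.2** *Let $A$ be a strongly indefinite operator on $H$, and let $S$ be separable, possibly $\{0\}$. Let $\omega$ be a non-Lipschitzian modulus and let $\varepsilon>0$. There is a $C^1$ function $p$ on $S\oplus H$ with $\|p\|_\omega\le\varepsilon$ such that the mapping*
$$F(s,u):=Au+\nabla_up(s,u)$$
*has the following properties.*

*(i) $F:S\oplus H\to H$ is injective, and its restriction to every bounded set has a uniformly continuous inverse.*

*(ii) The range of $F$ is disjoint from a dense linear subspace of $H$.*

*(iii) For each $s$, the gradient $F(s,\cdot)$ of $\frac12\langle Au,u\rangle+p(s,u)$ is a homeomorphism of $H$ onto a closed nowhere dense set. These sets are pairwise disjoint.*

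*(iv) If $\omega(t)=t^\alpha$ with $0<\alpha<1$, then for each $R>0$ there is $C_R$ such that*
$$\|z-z'\|\le C_R\|F(z)-F(z')\|^\gamma\quad\text{for }\|z\|,\|z'\|\le R,\qquad\gamma:=\Big(\frac{1-\alpha}{9-\alpha}\Big)^2.$$

*Proof.* Assume $\varepsilon<1$. We first construct $p$ for one particular pair $(H,A)$.

Put $S_0:=S$ and $\eta_1:=\varepsilon/2$. Given $S_{n-1}$ and $\eta_n$, apply Proposition 4.1 to $S_{n-1}$ with $r=n$ and $\eta=\eta_n$. Denote the resulting objects by $X_n,c_n,h_n$, and set
$$S_n:=S_{n-1}\oplus X_n\oplus X_n,\qquad\eta_{n+1}:=c_n\eta_n.$$
Since $c_n\le\frac12$, we have $\eta_n<2^{-n}$ and $\sum_{j\ge n}\eta_j\le2\eta_n$.

Let $H:=\bigoplus_{n\ge1}(X_n\oplus X_n)$, with elements $u=(x_1,y_1,x_2,y_2,\dots)$. Let $A=Q$ be the operator that interchanges $x_n$ and $y_n$ for every $n$. Write $P_n$ for the orthogonal projection of $S\oplus H$ onto $S_n$, and define
$$p:=\sum_{n\ge1}h_n\circ P_n.$$
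This series and the series of gradients converge uniformly, and $\|p\|_\omega\le\sum_n\eta_n\le\varepsilon$.

Take $z,z'\in S\oplus H$ of norm at most $R$, let $n\ge R$, and put $d:=\|F(z)-F(z')\|$. The terms with $j<n$ do not depend on $y_n$. Hence the $y_n$-component of $F(z)$ equals
$$x_n+\nabla_{y_n}h_n(P_nz)+e_n(z),\qquad\|e_n(z)\|\le\sum_{j>n}\eta_j\le2c_n\eta_n.\tag{4.3}$$
By (4.1),
$$\|P_{n-1}(z-z')\|\le\eta_n+(1+R)\Big(\frac d{c_n}+4\eta_n\Big).$$
On the blocks of index at least $n$, the mapping $F$ differs from the isometry $Q$ by at most $\sum_{j\ge n}\eta_j$ in norm. Therefore
$$\|(I-P_{n-1})(z-z')\|\le d+4\eta_n.$$
Adding the two estimates gives
$$\|z-z'\|\le(2+R)\Big(\frac d{c_n}+5\eta_n\Big)\quad\text{for all }n\ge R.\tag{4.4}$$
Since $\eta_n\to0$, this proves (i).

By (4.1) and (4.3), the $y_n$-component of $F(z)$ has norm at least $c_n(1-2\eta_n)>0$ for every $n\ge\|z\|$. So no vector with only finitely many nonzero blocks lies in the range of $F$. This proves (ii).

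Suppose that $F(s,u_j)$ converges. Since $\|F(s,u)-Qu\|\le\varepsilon$, the sequence $(u_j)$ is bounded. By (i) it is a Cauchy sequence. Thus $F(s,\cdot)$ is proper, and (iii) follows from (i) and (ii).

For (iv), use the explicit values of $c_n$ from Proposition 4.1. Since $\eta_n<2^{-n}$, we have $\eta_n/(6Cn^4)\ge\eta_n^2$ for all $n$ beyond some $n_0$. For those $n$,
$$\eta_{n+1}\ge\eta_n^N,\qquad N:=1+\frac8{1-\alpha}=\gamma^{-1/2}.$$
If $d>0$ is small enough, there is $n\ge\max\{n_0,R\}$ with $\eta_{n+2}<d\le\eta_{n+1}$. Then (4.4) yields
$$\|z-z'\|\le6(2+R)\eta_n\le6(2+R)\eta_{n+2}^\gamma\le6(2+R)d^\gamma.$$
Larger values of $d$ are covered by the bound $\|z-z'\|\le2R$.

Finally, let $(H,A)$ be arbitrary, and denote the space just constructed by $H_1$. Write $A=|A|^{1/2}(\operatorname{sgn}A)|A|^{1/2}$. Choose a closed, separable, infinite-dimensional subspace in each of the two eigenspaces of $\operatorname{sgn}A$. On their sum, $\operatorname{sgn}A$ is unitarily equivalent to $Q$. Hence there is a linear isomorphism $U=(U_0,U_1):H\to H_0\oplus H_1$ with
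$$A=U^*(Q_0\oplus Q)U,$$
where $Q_0$ is a self-adjoint involution. The perturbation $p(s,U_1u)$ produces the mapping
$$(s,u)\mapsto U^*\big(Q_0U_0u,\ F(s,U_1u)\big),$$
which inherits (i)–(iv). By concavity of $\omega$, the norm of this perturbation is at most a fixed multiple of $\varepsilon$. Since $\varepsilon$ was arbitrary, the proof is complete. ■

The assumptions on $A$ and $\omega$ in Theorem 4.2 are both necessary.

**THEOREM 4.3** *Let $A$ be a bounded, invertible, self-adjoint operator on $H$, and let $\omega$ be a modulus. The following are equivalent.*

*(a) Whenever $\|p\|_\omega<\infty$ and $A+\nabla p$ is injective and proper, this mapping is surjective.*

*(b) Either $\omega$ is Lipschitzian or $A$ is not strongly indefinite.*

*Proof.* If (b) fails, then (a) fails by Theorem 4.2 with $S=\{0\}$. If $\omega$ is Lipschitzian, then (a) follows from Proposition 2.2.

In the remaining case we may assume, after a change of sign, that the negative spectral subspace $H_-$ is finite-dimensional. Fix $v\in H$. The function
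$$u\mapsto\tfrac12\langle Au,u\rangle+p(u)-\langle v,u\rangle$$
is bounded below on $H_-^\perp$ and tends to $-\infty$ at infinity along $H_-$. It satisfies the Palais–Smale condition because $A+\nabla p$ is proper. A $C^1$ function with these three properties has a critical point. For $H_-\ne\{0\}$ this is the saddle point theorem (Rabinowitz, 1986, Theorem 4.6), and for $H_-=\{0\}$ it follows from Ekeland's principle. Thus $v$ is in the range. ■

Theorem 4.2 recovers $(s,u)$ without using the derivative in $s$. A single perturbation therefore makes stationary points unique for all nonsmooth functions of $s$ at once. Below, $\partial$ is the basic subdifferential of Mordukhovich (2002).

**COROLLARY 4.4** *Let $A$, $S$ and $p$ be as in Theorem 4.2. For any lower semicontinuous $\varphi_0:S\to(-\infty,\infty]$, not identically $\infty$, put*
$$\varphi(s,u):=\varphi_0(s)+\tfrac12\langle Au,u\rangle+p(s,u).$$
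*Then the inclusion $z^*\in\partial\varphi(z)$ has at most one solution for every $z^*$. Solutions lying in a fixed bounded set depend uniformly continuously on $z^*$. There is a dense linear subspace of tilts $z^*$ for which no solution exists.*

*Proof.* The sum rule with a $C^1$ summand gives
$$\partial\varphi(s,u)=\big(\partial\varphi_0(s)+\nabla_sp(s,u)\big)\times\{F(s,u)\}.$$
Now apply Theorem 4.2(i) and (ii). ■

**REMARK 4.5** We have not optimized the exponent $\gamma$, and we do not obtain a Lipschitzian inverse. Theorem 4.2 therefore does not decide the gradient case of the question of Nirenberg (1974) on the surjectivity of expanding mappings. For differentiable mappings that question was answered positively by Chang and Li (1982).

## References

ABBONDANDOLO, A. and MAJER, P. (2004) When the Morse index is infinite. *Int. Math. Res. Not.*, **2004**, 3839–3854.

BENKO, M. and ROCKAFELLAR, R.T. (2024) Primal-dual stability in local optimality. arXiv:2401.00601.

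BENYAMINI, Y. and STERNFELD, Y. (1983) Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Amer. Math. Soc.*, **88**, 439–445.

CHANG, K.C. and LI, S.J. (1982) A remark on expanding maps. *Proc. Amer. Math. Soc.*, **85**, 583–586.

CHIAPPINELLI, R. and EDMUNDS, D.E. (2020) Remarks on surjectivity of gradient operators. *Mathematics*, **8**, 1538.

DEIMLING, K. (1985) *Nonlinear Functional Analysis.* Springer, Berlin.

EKELAND, I. (1974) On the variational principle. *J. Math. Anal. Appl.*, **47**, 324–353.

GOEBEL, K. and KIRK, W.A. (1990) *Topics in Metric Fixed Point Theory.* Cambridge University Press, Cambridge.

KAKUTANI, S. (1943) Topological properties of the unit sphere of a Hilbert space. *Proc. Imp. Acad. Tokyo*, **19**, 269–271.

KUMMER, B. (1991) Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization. *J. Optim. Theory Appl.*, **70**, 561–582.

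MINTY, G.J. (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, **29**, 341–346.

MORDUKHOVICH, B.S. (2002) Calculus of second-order subdifferentials in infinite dimensions. *Control and Cybernetics*, **31**, No. 3.

NASH, J. (1954) $C^1$ isometric imbeddings. *Ann. of Math.*, **60**, 383–396.

NIRENBERG, L. (1974) *Topics in Nonlinear Functional Analysis.* Courant Institute, New York.

PENG, J.-M. (1997) Equivalence of variational inequality problems to unconstrained minimization. *Math. Programming*, **78**, 347–355.

PHELPS, R.R. (1993) *Convex Functions, Monotone Operators and Differentiability.* 2nd edition, Springer, Berlin.

RABINOWITZ, P.H. (1986) *Minimax Methods in Critical Point Theory with Applications to Differential Equations.* Amer. Math. Soc., Providence, RI.

VITERBO, C. (1992) Symplectic topology as the geometry of generating functions. *Math. Ann.*, **292**, 685–710.
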